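\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\norm}[1]{\|#1\|_{2}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An Elementary Proof of the Decay Bound\\
for Low-Rank Updates of Matrix Square Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a positive definite matrix undergoes a low-rank perturbation, the
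resulting correction to its square root has geometrically decaying singular
values. Shmueli, Drineas and Avron deduced this from a bound on Zolotarev
numbers whose proof rests on the theory of elliptic functions. We give a short,
self-contained proof of their theorem, with the same hypotheses and the same
constants. The elliptic function theory is replaced by a comparison with a
geometric series and one application of the maximum modulus principle. The
bound for the inverse square root follows as a corollary.
\end{abstract}

\section{Introduction}

Algorithms for whitening, Gaussian sampling and preconditioned optimization
often need the square root of a matrix $\mB=\mA+\mD$, where $\mA^{1/2}$ is
known and $\mD$ has small rank $k$. The correction
$\Delta=\mB^{1/2}-\mA^{1/2}$ typically has full rank. However,
\citet[Section~3.1]{SDA22} proved that it is always close to a low-rank matrix:
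if $\mA$ and $\mB$ are positive definite, then
\begin{equation}\label{eq:main}
\sigma_{j+kl}(\Delta)\le
4\left[\exp\left(\frac{\pi^{2}}{2\log(4\hat\kappa)}\right)\right]^{-2l}
\sigma_{j}(\Delta),
\end{equation}
where $\hat\kappa=1+2\sqrt{(\norm{\mA}+\norm{\mD})/\lambda_{\min}(\mA)}$.

Their proof is a brief reduction to results of \citet{BT17}, and the
difficulty lies in one of those results, an estimate for Zolotarev numbers. The
proof of that estimate starts from Zolotarev's solution, in Jacobi elliptic
functions, of a rational minimax problem. It then uses the Gauss and Landen
transformations, product formulas for theta functions, and an inequality for
the Gr\"otzsch ring function \citep[Section~3]{BT17}. None of these objects
appears in Eq.~\eqref{eq:main}. Are they needed to prove it?

In this paper we show that they are not. The task is to find a rational
function $r$ that is small on an interval $[a,b]$. We cover the interval by the
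values of a periodic function $\varphi$ that has positive real part in a strip,
and we take equally spaced samples of $\varphi$ as the zeros of $r$. Then
$r\circ\varphi$ is bounded in the strip and vanishes on an arithmetic
progression, so it can be divided by a cosine. The cosine is exponentially
large on the edges of the strip, so $r\circ\varphi$ is exponentially small on
the real axis. We never have to solve a minimax problem, locate the extrema of
$r$, or identify the function $r\circ\varphi$. The complete proof consists of
Lemmas~\ref{lem:strip} and~\ref{lem:rational} and the matrix calculation in
Theorem~\ref{thm:decay}.

\subsection{Related Work}

Low-rank corrections to general matrix functions are computed and analyzed with
rational Krylov methods by \citet{BCKS21}. For the square root and a
semidefinite $\mD$, \citet{Ansari26} determines the exact rank of $\Delta$,
which does not control the size of its singular values.

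The matrix part of our proof is standard. It is the error formula of the
alternating direction implicit (ADI) iteration, which \citet{Penzl00} and
\citet{Sabino06} used to prove decay bounds for Lyapunov equations. The
comparison of $\sigma_{j+kl}$ with $\sigma_{j}$ follows
\citet[Theorem~2.1]{BT17}. The identity in Eq.~\eqref{eq:lyapunov} is familiar
from the proof of the inequality of \citet{PS70}.

The scalar problem goes back to \citet{Zolotarev77}. The geometrically spaced
zeros of \citet{Newman64} give an elementary estimate, but not the constants in
Eq.~\eqref{eq:main}. The elementary recursion of \citet{Wachspress62} gives the
optimal zeros when $l$ is a power of two. \citet{RTW19} treat more general sets
using Faber rational functions, with bounds expressed through a conformal
modulus.

The closest work to ours is \citet{BT17}: the inequality in
Lemma~\ref{lem:rational} is theirs, and our contribution is its proof. That
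proof also has classical sources. The series defining $\varphi$ is, up to
scaling, a known expansion of the Jacobi function $\operatorname{dn}$, so our
zeros are Zolotarev's zeros for a slightly larger interval. We make no use of
this fact, since each property we need can be read off the series. Division by
a sine or cosine in a strip is a basic device of sinc approximation
\citep{Stenger93}. Extremal problems like the one in Lemma~\ref{lem:strip} have
been solved exactly, again with elliptic functions, in the theory of optimal
recovery \citep{Osipenko95,OW97}.

\section{Preliminaries}

\subsection{Notation and Basic Facts}

All matrices are real and $n\times n$, and $\norm{\cdot}$ is the spectral norm.
For a symmetric positive definite $\mA$, we write $\mA^{1/2}$ for its positive
definite square root and
$\kappa(\mA)=\lambda_{\max}(\mA)/\lambda_{\min}(\mA)$ for its condition number.
Singular values are listed in nonincreasing order, with $\sigma_{j}=0$ for
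$j>n$. They satisfy
\begin{equation}\label{eq:sv}
\sigma_{j}(\mX)=\min\{\norm{\mX-\mY}:\rank\mY<j\}.
\end{equation}
Beyond Eq.~\eqref{eq:sv} and the spectral theorem, we use only first facts
about holomorphic functions, up to the maximum modulus principle.

\subsection{Bounded Functions with Equally Spaced Zeros}

\begin{lem}\label{lem:strip}
Let $\tau>0$ and let $l\ge1$ be an integer. Suppose that $f$ is holomorphic in
the strip $|\im z|<\tau$, has period $2\pi l$, satisfies $|f|\le1$, and
vanishes at every zero of $\cos z$. Then $|f(x)|\le2e^{-\tau}$ for all real
$x$.
\end{lem}

The maximum principle applied to $f(z)/\cos z$ immediately gives the bound
$1/\sinh\tau=2e^{-\tau}/(1-e^{-2\tau})$. The factor $g$ in the proof serves
only to remove the denominator.

\begin{proof}
We may assume $\tau>\log2$, since otherwise $2e^{-\tau}\ge1$. Fix
$t\in(\log2,\tau)$ and let
\[
\epsilon=e^{-4t}<\frac{1}{16},\qquad
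g(z)=\frac{1+2\epsilon\cos2z}{1+2\epsilon}.
\]
For real $x$ we have
\begin{equation}\label{eq:real}
g(x)=1-\frac{4\epsilon}{1+2\epsilon}\sin^{2}x
\ge1-\frac{\sin^{2}x}{2}=\frac{1+\cos^{2}x}{2}\ge|\cos x|.
\end{equation}
For $\im z=t$, put $w=e^{2iz}$. Then $|w|^{2}=\epsilon$, so
$\epsilon/w=\bar w$ and $|w|<1/4<|1+w|$. Hence
\begin{equation}\label{eq:edge}
|g(z)|=\frac{|1+\bar w+\epsilon w|}{1+2\epsilon}
\le\frac{|1+w|+\epsilon|w|}{1+2\epsilon}\le|1+w|=2e^{-t}|\cos z|.
\end{equation}
Since $g$ and $\cos$ are even, $|g(z)|\le2e^{-t}|\cos z|$ also holds for
$\im z=-t$.

The zeros of $\cos z$ are simple, so $F(z)=f(z)g(z)/\cos z$ is holomorphic in
$|\im z|<\tau$. Since $F$ is periodic, $|F|$ attains a maximum on
$|\im z|\le t$, and by the maximum modulus principle it does so on the
boundary. By Eq.~\eqref{eq:edge} this maximum is at most $2e^{-t}$. For real
$x$, Eq.~\eqref{eq:real} now gives
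$|f(x)|=|F(x)|\,|\cos x|/g(x)\le2e^{-t}$. Let $t\to\tau$.
\end{proof}

\subsection{A Rational Function That Is Small on an Interval}

\begin{lem}\label{lem:rational}
Let $0<a\le b$, let $l\ge1$ be an integer, and put $L=\log(4b/a)$. There are
$p_{1},\dots,p_{l}>0$ such that
\[
r(x)=\prod_{s=1}^{l}\frac{x-p_{s}}{x+p_{s}}
\qquad\text{satisfies}\qquad
\max_{x\in[a,b]}|r(x)|\le2\exp\left(-\frac{\pi^{2}l}{2L}\right).
\]
\end{lem}

\begin{proof}
In the strip $|\im u|<\pi/2$ define
\[
\varphi(u)=c\sum_{m\in\mathbb{Z}}\sech(u-2mL),
\]
where $\sech=1/\cosh$ and $c>0$ is chosen so that $\varphi(0)=b$. In this strip
$\re\cosh(x+iy)=\cosh x\cos y>0$. Thus every term has positive real part, and
the bound $|\sech(x+iy)|\le\sech x/\cos y$ shows that the series converges
locally uniformly. So $\varphi$ is holomorphic and $\re\varphi>0$. It is also
even, $2L$-periodic, and positive on the real axis.

Since $e^{-x}\le\sech x\le2e^{-x}$ for $x\ge0$,
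\[
\varphi(L)=2c\sum_{m\ge0}\sech\bigl((2m+1)L\bigr)
\le4e^{-L}\,c\sum_{m\ge0}e^{-2mL}\le4e^{-L}\varphi(0)=a.
\]
By the intermediate value theorem, $[a,b]\subseteq\varphi(\mathbb{R})$.

Now set
\[
p_{s}=\varphi\left(\frac{(s-\frac12)L}{l}\right)\quad(s=1,\dots,l),
\qquad
f(z)=r\left(\varphi\left(\frac{Lz}{\pi l}\right)\right).
\]
We have $|\zeta-p|<|\zeta+p|$ whenever $\re\zeta>0$ and $p>0$. Hence $f$ is
holomorphic with $|f|\le1$ in the strip $|\im z|<\tau$, where
$\tau=\pi^{2}l/(2L)$. It vanishes at $(s-\frac12)\pi$ for $s=1,\dots,l$. Being
even and $2\pi l$-periodic, it vanishes at every zero of $\cos z$.
Lemma~\ref{lem:strip} gives $|r|\le2e^{-\tau}$ on $\varphi(\mathbb{R})$, and
therefore on $[a,b]$.
\end{proof}

\section{Decay Bounds}

\subsection{Corrections of the Square Root}

Let $\mS=\mB^{1/2}+\mA^{1/2}$ and $\Delta=\mB^{1/2}-\mA^{1/2}$. When we expand
$\mS\Delta+\Delta\mS$ the mixed products cancel, which leaves the Lyapunov
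equation
\begin{equation}\label{eq:lyapunov}
\mS\Delta+\Delta\mS=2(\mB-\mA)=2\mD.
\end{equation}
Together with Lemma~\ref{lem:rational}, this yields the theorem of
\citet{SDA22}.

\begin{thm}\label{thm:decay}
Let $\mA$ and $\mB=\mA+\mD$ be symmetric positive definite, with $\rank\mD=k$.
For all integers $j\ge1$ and $l\ge0$, the correction
$\Delta=\mB^{1/2}-\mA^{1/2}$ satisfies
\[
\sigma_{j+kl}(\Delta)\le
4\left[\exp\left(\frac{\pi^{2}}{2\log(4\hat\kappa)}\right)\right]^{-2l}
\sigma_{j}(\Delta),
\]
where
\[
\hat\kappa=
\frac{2\bigl(\sqrt{\norm{\mA}+\norm{\mD}}+\sqrt{\lambda_{\min}(\mA)}/2\bigr)}
{\sqrt{\lambda_{\min}(\mA)}}.
\]
More generally, the bound holds for every
$\hat\kappa\ge\kappa(\mA^{1/2}+\mB^{1/2})$.
\end{thm}

\begin{proof}
We have $\lambda_{\min}(\mS)\ge\sqrt{\lambda_{\min}(\mA)}$ and
$\lambda_{\max}(\mS)\le2\sqrt{\norm{\mA}+\norm{\mD}}$, so the displayed value
of $\hat\kappa$ is at least $\kappa(\mS)$. It is therefore enough to prove the
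last assertion. The case $l=0$ is trivial. For $l\ge1$, take $p_{1},\dots,p_{l}$
and $r$ from Lemma~\ref{lem:rational} with $a=\lambda_{\min}(\mS)$ and
$b=\hat\kappa a$. Define the commuting matrices
\[
\mC_{s}=(\mS-p_{s}\mI)(\mS+p_{s}\mI)^{-1},\qquad
\mR_{0}=\mI,\qquad\mR_{s}=\mC_{1}\cdots\mC_{s}.
\]
Since $\mR_{l}=r(\mS)$ and $\mS$ is symmetric with spectrum in $[a,b]$,
\begin{equation}\label{eq:norm}
\norm{\mR_{l}}\le2\exp\left(-\frac{\pi^{2}l}{2\log(4\hat\kappa)}\right).
\end{equation}

By Eq.~\eqref{eq:lyapunov},
\[
(\mS+p_{s}\mI)\Delta(\mS+p_{s}\mI)-(\mS-p_{s}\mI)\Delta(\mS-p_{s}\mI)
=4p_{s}\mD.
\]
Multiplying on the left and on the right by $(\mS+p_{s}\mI)^{-1}$ shows that
$\Delta-\mC_{s}\Delta\mC_{s}$ has rank $k$. Hence the telescoping sum
\[
\Delta-\mR_{l}\Delta\mR_{l}
=\sum_{s=1}^{l}\mR_{s-1}(\Delta-\mC_{s}\Delta\mC_{s})\mR_{s-1}
\]
has rank at most $kl$. By Eq.~\eqref{eq:sv} there is a $\mY$ with $\rank\mY<j$
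and $\norm{\Delta-\mY}=\sigma_{j}(\Delta)$. Then
$\Delta-\mR_{l}(\Delta-\mY)\mR_{l}$ has rank less than $j+kl$, so by
Eq.~\eqref{eq:sv} again,
\[
\sigma_{j+kl}(\Delta)\le\norm{\mR_{l}(\Delta-\mY)\mR_{l}}
\le\norm{\mR_{l}}^{2}\,\sigma_{j}(\Delta).
\]
Eq.~\eqref{eq:norm} completes the proof.
\end{proof}

\subsection{Corrections of the Inverse Square Root}

\citet[Section~3.2]{SDA22} also state a bound for the inverse square root. It
follows from the last assertion of Theorem~\ref{thm:decay}.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:decay}, Eq.~\eqref{eq:main} holds for
$\Delta=\mB^{-1/2}-\mA^{-1/2}$ with
\[
\hat\kappa=1+2\sqrt{\kappa(\mA)
\left(1+\frac{\norm{\mD}}{\lambda_{\min}(\mB)}\right)}.
\]
\end{cor}

\begin{proof}
The identity $\mB^{-1}-\mA^{-1}=-\mA^{-1}\mD\mB^{-1}$ shows that
$\mB^{-1}-\mA^{-1}$ has rank $k$. It also shows that $\norm{\mB^{-1}}\le\nu$,
where $\nu=\norm{\mA^{-1}}(1+\norm{\mD}\norm{\mB^{-1}})\ge\norm{\mA^{-1}}$. The
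spectrum of $\mA^{-1/2}+\mB^{-1/2}$ therefore lies in
$[\lambda_{\max}(\mA)^{-1/2},2\sqrt{\nu}]$, and its condition number is at most
$2\sqrt{\nu\lambda_{\max}(\mA)}=\hat\kappa-1$. Apply Theorem~\ref{thm:decay} to
$\mA^{-1}$ and $\mB^{-1}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ansari(2026)]{Ansari26}
K.~Ansari.
Maximal-rank squeezing from rank-one quenches: An exact spectral-reachability
theorem for Gaussian bosonic systems.
arXiv:2608.21434, 2026.

\bibitem[Beckermann et~al.(2021)]{BCKS21}
B.~Beckermann, A.~Cortinovis, D.~Kressner, and M.~Schweitzer.
Low-rank updates of matrix functions II: Rational Krylov methods.
\emph{SIAM J. Numer. Anal.}, 59, 2021. arXiv:2008.11501.

\bibitem[Beckermann and Townsend(2017)]{BT17}
B.~Beckermann and A.~Townsend.
On the singular values of matrices with displacement structure.
\emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017. arXiv:1609.09494.

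\bibitem[Newman(1964)]{Newman64}
D.~J. Newman.
Rational approximation to $|x|$.
\emph{Michigan Math. J.}, 11:11--14, 1964.

\bibitem[Osipenko(1995)]{Osipenko95}
K.~Yu. Osipenko.
On $n$-widths, optimal quadrature formulas, and optimal recovery of functions
analytic in a strip.
\emph{Russian Acad. Sci. Izv. Math.}, 45:55--78, 1995.

\bibitem[Osipenko and Wilderotter(1997)]{OW97}
K.~Yu. Osipenko and K.~Wilderotter.
Optimal information for approximating periodic analytic functions.
\emph{Math. Comp.}, 66:1579--1592, 1997.

\bibitem[Penzl(2000)]{Penzl00}
T.~Penzl.
Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric
case.
\emph{Systems Control Lett.}, 40:139--144, 2000.

\bibitem[Powers and St{\o}rmer(1970)]{PS70}
R.~T. Powers and E.~St{\o}rmer.
Free states of the canonical anticommutation relations.
\emph{Comm. Math. Phys.}, 16:1--33, 1970.

\bibitem[Rubin et~al.(2019)]{RTW19}
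D.~Rubin, A.~Townsend, and H.~Wilber.
Bounding Zolotarev numbers using Faber rational functions.
arXiv:1911.11882, 2019.

\bibitem[Sabino(2006)]{Sabino06}
J.~Sabino.
\emph{Solution of Large-Scale Lyapunov Equations via the Block Modified Smith
Method}.
PhD thesis, Rice University, 2006.

\bibitem[Shmueli et~al.(2022)]{SDA22}
S.~Shmueli, P.~Drineas, and H.~Avron.
Low-rank updates of matrix square roots.
arXiv:2201.13156, 2022.

\bibitem[Stenger(1993)]{Stenger93}
F.~Stenger.
\emph{Numerical Methods Based on Sinc and Analytic Functions}.
Springer, 1993.

\bibitem[Wachspress(1962)]{Wachspress62}
E.~L. Wachspress.
Optimum alternating-direction-implicit iteration parameters for a model
problem.
\emph{J. Soc. Indust. Appl. Math.}, 10:339--350, 1962.

\bibitem[Zolotarev(1877)]{Zolotarev77}
E.~I. Zolotarev.
Application of elliptic functions to questions of functions deviating least and
most from zero (in Russian).
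\emph{Zap. Imp. Akad. Nauk St. Petersburg}, 30(5), 1877.

\end{thebibliography}
\end{document}
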